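# Sharp step sizes for delayed superimposed algorithms for split equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the superimposed algorithm of Zhu, Yao, Liou and Yao when the correction computed in the second Hilbert space is up to $\tau\ge1$ steps old. Let $\delta$ be the step size and $\beta\in(0,1)$ a constant averaging weight. Under the usual conditions on the other parameters, the exact threshold on $\delta\|A\|^2$ for strong convergence on all consistent problems is $\beta/(\beta+(1-\beta)^2\tau^2)$. For split equilibrium problems it is $2(1+\beta)/(1+(1-\beta)\tau)^2$. For split feasibility problems with constant delay it is $\frac{2}{1-\beta}\sin\frac{\pi}{4\tau+2}$. Above each threshold we construct unbounded iterates in dimension at most two. The last threshold is the stability limit of a scalar linear recursion. We show that it is also exact for weak convergence of the proximal gradient method with constant delay on solvable convex problems in Hilbert space.

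**MSC:** 47J25; 47H09; 65K10; 39A30

**Keywords:** split equilibrium problem; split fixed point; superimposed algorithm; delay; sharp step size

## 1 Introduction

This article asks how large a step the superimposed algorithm can take when part of its information is out of date. We begin with the problems involved. Throughout, $H_1,H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is a nonzero bounded linear operator.

### Problem 1: the split feasibility problem

Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, Censor and Elfving [1] asked for $x\in C$ with $Ax\in Q$. The standard method is Byrne's CQ algorithm [2],
$$x_{n+1}=P_C\big(x_n+\delta A^*(P_Q-I)Ax_n\big),\qquad 0<\delta\|A\|^2<2.$$
Censor and Segal [3] replaced $C$ and $Q$ by fixed point sets.

### Problem 2: the split equilibrium and fixed point problem

For a bifunction $F$ on $C\times C$, write $\operatorname{EP}(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$. He and Du [4] asked for a point of
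$$\Gamma=\{x\in \operatorname{Fix}(T)\cap \operatorname{EP}(F):Ax\in \operatorname{Fix}(S)\cap \operatorname{EP}(G)\}.$$
Zhu, Yao, Liou and Yao [5] superimposed the nonexpansive mappings $T,S$ on the resolvents of $F,G$:
$$x_{n+1}=\alpha_n\sigma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nB\big)TU^F_{\lambda_n}\big(x_n+\delta A^*(SU^G_{\gamma_n}-I)Ax_n\big).\tag{1.1}$$
They proved strong convergence for $\delta\|A\|^2<1$. Sulaver [6] recently found sharp conditions on the resolvent parameters of related iterations.

### Problem 3: iterations with delay

The scheme (1.1) is called parallel in [5], but $TU^F_{\lambda_n}$ cannot be evaluated until $SU^G_{\gamma_n}$ has been. If the two spaces are processed simultaneously, the last $Ax_n$ in (1.1) becomes $Ax_{n-\tau_n}$, with a delay $\tau_n\le\tau$. We want to know which steps remain admissible.

For a single nonexpansive mapping, steps of order $1/\tau$ suffice [7]. For gradient and proximal gradient methods with an $L$-Lipschitz gradient, the largest general range known to us is $\delta L<2/(2\tau+1)$, which allows variable delays [8, 9]. Quadratic objectives with constant delay can be analyzed spectrally [10, 11]. In particular, Levin and May [12] showed that $x_{n+1}=x_n-ex_{n-\tau}$ is asymptotically stable exactly when
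$$0<e<e_\tau:=2\sin\frac{\pi}{4\tau+2}.$$

### Special cases

For $\beta_n\equiv\beta\in(0,1)$, $\tau\ge1$ and $\Gamma\ne\emptyset$, we obtain the following thresholds for the algorithm of [5] and its three special cases. The conditions on the other parameters are in Theorem 3.2.

| Problem | Delays | Threshold on $\delta\lVert A\rVert^2$ |
|---|---|---|
| General, or split common fixed point | $\tau_n\le\tau$ | $\dfrac{\beta}{\beta+(1-\beta)^2\tau^2}$ |
| Split equilibrium | $\tau_n\le\tau$ | $\dfrac{2(1+\beta)}{(1+(1-\beta)\tau)^2}$ |
| Split feasibility | $\tau_n\equiv\tau$ | $\dfrac{e_\tau}{1-\beta}$ |

Below the threshold the iterates converge strongly, and above it they can be unbounded. We do not decide the case of equality for these algorithms. For fixed $\beta$, the first two thresholds have order $\tau^{-2}$ and the third has order $\tau^{-1}$.

The third line is the hardest. Its proof also shows that the proximal gradient method with constant delay converges weakly on all solvable convex problems if and only if $\delta L<e_\tau$. This enlarges $2/(2\tau+1)$ by a factor between $3/2$ and $\pi/2$. The delay must be constant for this conclusion (Remark 3.13).

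Frequency-domain tests for delayed nonlinear equations go back to Popov and Halanay [13]. We use the multipliers of Zames and Falb [14] and of Willems and Brockett [15], together with the homotopy argument of Megretski and Rantzer [16]. Lessard, Recht and Packard [17] applied such tools to optimization algorithms. The new ingredient is an explicit pair of multipliers that handles both nonlinear mappings up to the linear stability limit, for every $\tau\ge1$ and $\beta\in[0,1)$.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. In proofs, $K$ and $\varepsilon$ denote positive constants that may change from line to line.

**Definition 2.1** A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $\rho<1$. A bounded linear operator $B$ is *strongly positive* with coefficient $\gamma>0$ if $\langle Bx,x\rangle\ge\gamma\|x\|^2$ for all $x$.

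Every bifunction $F:C\times C\to\mathbb R$ below satisfies, for $x,y,z\in C$:

- (H1) $F(x,x)=0$;
- (H2) $F(x,y)+F(y,x)\le0$;
- (H3) $\limsup_{s\downarrow0}F(sz+(1-s)x,y)\le F(x,y)$;
- (H4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2** ([18]; [5, Lemmas 2.5 and 2.6]) *For $r>0$ and $x\in H$ there is a unique $z=U_r^Fx\in C$ with $rF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $U^F_r$ is nonexpansive, its fixed point set is $\operatorname{EP}(F)$, and*
$$\|U^F_rx-p\|^2\le\|x-p\|^2-\|U_r^Fx-x\|^2,\qquad p\in \operatorname{EP}(F).$$
*Moreover, $\|x-U^F_rx\|\le2\|x-U^F_sx\|$ for $0<r\le s$.*

**Lemma 2.3** ([19]) *If $T:C\to H$ is nonexpansive, $x_n\in C$, $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, then $Tz=z$.*

**Lemma 2.4** *Let $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $c,K>0$, $V_n\ge0$ and $b_n\le K(1+\sqrt{V_n})$. Suppose that, for all large $l$ and all $n\ge l$,*
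$$V_n\le KV_l+\sum_{k=l}^{n-1}\alpha_k(b_k-cV_k).$$
*Then $\{V_n\}$ is bounded. If also $\limsup b_n\le0$, then $V_n\to0$.*

*Proof* Let $R>0$ be such that $b_k\le cV_k/2$ for all large $k$ with $V_k>R$. Every large $R$ has this property, and every $R>0$ has it if $\limsup b_n\le0$.

If $V_k>R$ for all large $k$, the sum tends to $-\infty$, which is impossible. So the last index $l\le n$ with $V_l\le R$ tends to infinity with $n$. For this $l$ the terms with $k>l$ are negative, and $V_n\le KR+\alpha_lK(1+\sqrt R)$. Hence $\limsup V_n\le KR$. $\square$

The next lemma is a standard fact of Poincaré–Perron type.

**Lemma 2.5** *If invertible matrices $L_n$ converge to a matrix $L$ of spectral radius greater than $1$, then $\xi_{n+1}=L_n\xi_n$ has an unbounded solution.*

*Proof* Write $\xi=\xi'+\xi''$ according to the eigenvalues of $L$ of modulus $>1$ and $\le1$. In suitable norms, $\|L\xi'\|\ge c_1\|\xi'\|$ and $\|L\xi''\|\le c_2\|\xi''\|$ with $c_1>c_2>1$. From some $n_0$ on, $L_n$ preserves the cone $\|\xi''\|\le\|\xi'\|$, and on this cone it multiplies $\|\xi'\|$ by at least $(c_1+c_2)/2$. Choose $\xi_{n_0}\neq0$ in the cone and solve backwards for the initial value. $\square$

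We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $\ell^2=\ell^2(\mathbb Z;H)$. A function $Z(\zeta)=\sum z_k\zeta^k$ on the unit circle with real summable coefficients acts on $\ell^2$ by $(Zx)_n=\sum z_kx_{n+k}$. Under the Fourier transform, this action is multiplication by $Z(\zeta)$.

**Definition 2.6** Such a function $Z$ is a *multiplier* if $z_k\le0$ for $k\ne0$ and $Z(1)\ge0$. We denote by $\mathcal G$ the set of nonexpansive mappings $\Phi:H\to H$ that are gradients of convex functions and satisfy $\Phi(0)=0$.

**Lemma 2.7** (cf. [14, 15, 17]) *If $\Phi\in\mathcal G$, $Z$ is a multiplier and $y\in\ell^2$, then $(\Phi y,Z(y-\Phi y))\ge0$, where $\Phi$ acts termwise.*

*Proof* Write $\Phi=\nabla E$ with $0\le E\le\frac12\|\cdot\|^2$, and put $v_n=\Phi(y_n)$. The standard inequality for smooth convex functions [19] reads
$$E(y_{n+k})\ge E(y_n)+\langle v_n,y_{n+k}-y_n\rangle+\tfrac12\|v_{n+k}-v_n\|^2.$$
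Summing over $n$ gives $(v,(1-\zeta^k)(y-v))\ge0$. Letting $k\to\infty$ gives $(v,y-v)\ge0$. Finally, $Z=Z(1)+\sum_{k\ne0}|z_k|(1-\zeta^k)$. $\square$

For the rest of this section fix an integer $\tau\ge1$ and $\beta\in[0,1)$. Put
$$t=1-\beta,\qquad \mu=\frac{\tau}{\tau+1},\qquad \kappa=\big(\tau+\tfrac12\big)e_\tau .$$
Since $\sin s/s$ decreases on $(0,\pi/2]$, we have $3/2\le\kappa<\pi/2$. Also $e_\tau\le1$, so $\tau e_\tau=\kappa-e_\tau/2\ge1$. Define
$$Y(\zeta)=(\tau+1)\zeta-\tau,\qquad Z(\zeta)=1+\frac{\tau e_\tau-1}{e_\tau^2}(1-\zeta)+\frac{(\tau+1)e_\tau-1}{e_\tau^2}(1-\zeta^{-1}).$$
On the unit circle, let $\omega=1$ if $\beta\le\mu$, and $\omega=|\zeta-\beta|^2/|\zeta-\mu|^2$ if $\beta>\mu$.

**Lemma 2.8** *Both $Z_1=\omega Y/(\zeta-\beta)$ and $\omega Z$ are multipliers.*

*Proof* Both are positive at $\zeta=1$, and $Z$ is a multiplier because $\tau e_\tau\ge1$. If $\beta\le\mu$, it remains only to note that
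$$\frac{Z_1}{\tau+1}=\frac{\zeta-\mu}{\zeta-\beta}=1-(\mu-\beta)\sum_{k\ge1}\beta^{k-1}\zeta^{-k}.$$
If $\beta>\mu$, then
$$\frac{Z_1}{\tau+1}=\frac{1-\beta\zeta}{1-\mu\zeta}=1-(\beta-\mu)\sum_{k\ge1}\mu^{k-1}\zeta^{k},\qquad \omega=\frac\beta\mu-\frac{(\beta-\mu)(1-\beta\mu)}{\mu(1-\mu^2)}\sum_{j\in\mathbb Z}\mu^{|j|}\zeta^j.$$
For $k\ge1$, the coefficients of $\zeta^k$ and $\zeta^{-k}$ in $Z\sum_j\mu^{|j|}\zeta^j$ are $\mu^kZ(1/\mu)$ and $\mu^kZ(\mu)$. They are nonnegative, since
$$Z(1/\mu)=1+\frac1{\tau(\tau+1)e_\tau^2},\qquad Z(\mu)=\frac{(\tau e_\tau-1)((\tau+1)e_\tau-1)}{\tau(\tau+1)e_\tau^2}.$$
Thus $\omega Z$ is a multiplier. $\square$

**Lemma 2.9** *On the unit circle, $\operatorname{Re}Z\ge1$ and*
$$|\zeta^\tau Y-Z|^2\le\frac{4\tau+2}{e_\tau}\,|\zeta-1|^2\operatorname{Re}Z.\tag{2.1}$$

*Proof* By symmetry, take $\zeta=e^{2i\varphi}$ with $0\le\varphi\le\pi/2$. Put
$$\varphi_0=\frac\pi{4\tau+2},\qquad \psi=(2\tau+1)\varphi,\qquad c=\cos\varphi,\qquad r=\frac{\sin\varphi}{\sin\varphi_0},\qquad y=r^2 .$$
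Then $\zeta^\tau Y=(c+i\kappa r)e^{i\psi}$ and $Z=X+irc$, where $X=1+(\kappa-1)y\ge1$. The right side of (2.1) is $4\kappa yX$. The left side is
$$X^2+(1+y)c^2+\kappa^2y-2c(X+\kappa y)\cos\psi+2r(\kappa X-c^2)\sin\psi .$$
With $J_1=2c\cos\psi-\kappa(1-y)$ and $J_2=1+y-2r\sin\psi$, this equals
$$(X+\kappa y)^2-(X+\kappa y)J_1-(\kappa X-c^2)J_2.$$
We have $X-\kappa y=1-y$, $\kappa X-c^2\ge(\kappa-1)(1+\kappa y)$ and $J_2\ge\cos^2\psi$. So it suffices to prove
$$\big(1+(2\kappa-1)y\big)J_1+(\kappa-1)(1+\kappa y)J_2\ge(1-y)^2.\tag{2.2}$$

The function $c\cos\psi=\frac12\big(\cos(2\tau\varphi)+\cos((2\tau+2)\varphi)\big)$ is a polynomial of degree $\tau+1$ in $y$. It equals $1$ at $y=0$ and vanishes at $y_j=\sin^2((2j+1)\varphi_0)/\sin^2\varphi_0$ for $0\le j\le\tau$. These zeros increase with $j$, with $y_0=1$ and $y_1=(3-4\sin^2\varphi_0)^2\ge4$. Hence
$$c\cos\psi=(1-y)\Pi(y),\qquad \Pi(y)=\prod_{j=1}^\tau(1-y/y_j).$$
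Differentiating at $\varphi_0$ gives $\Pi(1)=\kappa/2$.

Let $\nu=2/\kappa-1\in(0,1/3]$. The function $1/\Pi$ is convex on $[0,4)$ and agrees with $1+\nu y$ at $0$ and $1$. Therefore $\Pi\ge1/(1+\nu y)$ on $[0,1]$, and $\Pi\le1/(1+\nu y)$ on $[1,3]$. For the remaining values of $y$, the bound $|c\cos\psi|\le1$ gives $\Pi\le1/(y-1)\le1/(1+\nu y)$. In all cases,
$$c\cos\psi\ge\frac{1-y}{1+\nu y},\qquad\text{and so}\qquad J_1\ge\frac{(2-\kappa)(1-y)^2}{1+\nu y}.$$

If $y\le1$, we also have $J_2\ge(1-y)^2/(1+\nu y)^2$ and $(1+\nu y)^2\le1+\kappa y$. The two terms in (2.2) are then at least $(2-\kappa)(1-y)^2$ and $(\kappa-1)(1-y)^2$, as required.

If $y\ge1$, then $(1+(2\kappa-1)y)/(1+\nu y)\ge\kappa^2$. The first term in (2.2) suffices, because
$$\kappa^2(2-\kappa)-1=(\kappa-1)(1+\kappa-\kappa^2)>0$$
for $1<\kappa<\pi/2$. $\square$

**Lemma 2.10** *Let $0<t\eta<e_\tau$ and $\Phi,\Psi\in\mathcal G$. For a sequence $\{x_n\}$ in $H$, put*
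$$m_n=\eta\Psi(x_{n-\tau}),\quad v_n=\Phi(x_n-m_n),\quad d_n=-m_n-v_n,\quad w_n=x_{n+1}-x_n-td_n.$$
*There are $\varepsilon,K>0$, depending only on $\beta,\tau,\eta$, such that for all $n\ge l$,*
$$\varepsilon\|x_n\|^2+\varepsilon\sum_{k=l}^{n-1}\big(\|d_k\|^2+\|m_k\|^2\big)\le K\sum_{j=0}^\tau\|x_{l-j}\|^2+\sum_{k=l}^{n-1}\big(\langle x_k,w_k\rangle+K\|w_k\|^2\big).$$

*Proof* **Step 1: square summable sequences.** Let $x\in\ell^2$, so that $m,v,d,w\in\ell^2$. Put $e=t\eta$, $M_n=e\Psi(x_n)$ and $\xi=(\zeta-1)x$. Then
$$tv=w-\xi-\zeta^{-\tau}M,\qquad t(x-m-v)=(\zeta-\beta)x-w.$$
Lemmas 2.7 and 2.8 give
$$(tv,\omega Yx-Z_1w)\ge0,\qquad (M,\omega Z(x-M/e))\ge0.$$
Since $Y(1)=Z(1)=1$, the function $W=(\zeta^\tau Y-Z)/(\zeta-1)$ is a Laurent polynomial. Also $\operatorname{Re}[(\bar\zeta-1)Y]=(\tau+\frac12)|\zeta-1|^2$. Adding the two inequalities and using Parseval's identity, we get
$$\big(\tau+\tfrac12\big)(\xi,\omega\xi)+(M,\omega W\xi)+\tfrac1e(M,\omega ZM)\le(w,\omega Yx)-(tv,Z_1w).\tag{2.3}$$

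By Lemma 2.9, $|W|^2\le4(\tau+\frac12)\operatorname{Re}Z/e_\tau$. Hence the middle term on the left has modulus at most $\sqrt{e/e_\tau}$ times the sum of the other two. As $e<e_\tau$, $\min\omega>0$ and $\operatorname{Re}Z\ge1$, the left side of (2.3) is at least $\varepsilon(\|\xi\|_2^2+\|M\|_2^2)$.

The function $(\omega Y-\omega(1))/(\zeta-1)$ is bounded. So the right side of (2.3) is at most
$$\omega(1)(w,x)+K\|w\|_2\big(\|\xi\|_2+\|M\|_2+\|w\|_2\big).$$
Since $td=\xi-w$, Young's inequality yields
$$\varepsilon\big(\|d\|_2^2+\|m\|_2^2\big)\le(x,w)+K_0\|w\|_2^2,\tag{2.4}$$
where $\varepsilon>0$ and $K_0\ge1$ do not depend on $\Phi,\Psi,x$.

**Step 2: a damped recursion is stable.** Put $\vartheta=1/(2K_0)$. For $s\in[0,1]$, let $d^s$ be the sequence $d$ formed with $s\Phi,s\Psi\in\mathcal G$. For sequences that vanish at all sufficiently negative indices, define
$$(\Lambda_sx)_n=x_{n+1}-(1-\vartheta)x_n-td^s_n.$$
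If $x\in\ell^2$, then (2.4) with $w=\Lambda_sx-\vartheta x$ gives $\vartheta\|x\|_2\le\|\Lambda_sx\|_2$.

Call $s$ *good* if $\Lambda_sx\in\ell^2$ implies $x\in\ell^2$. The value $0$ is good, since $d^0=0$. Write $|x|_n^2=\sum_{k\le n}\|x_k\|^2$. If $s$ is good, then $\vartheta|x|_n\le|\Lambda_sx|_n$ for all $x$ and $n$. To see this, alter $x$ after index $n+1$ so that $(\Lambda_sx)_k=0$ for $k>n$.

Next,
$$\|d^s_k-d^{s'}_k\|\le|s-s'|\big(\|x_k\|+3\eta\|x_{k-\tau}\|\big).$$
If $s$ is good and $(1+3\eta)|s-s'|\le\vartheta/2$, it follows that $\vartheta|x|_n\le2|\Lambda_{s'}x|_n$ for all $n$, so $s'$ is good. After finitely many such steps we find that $1$ is good.

**Step 3: truncation.** Given $l\le n$, keep $x_{l-\tau},\dots,x_n$. Replace the earlier terms by $0$, and define the later ones by $(\Lambda_1x)_k=0$ for $k\ge n$. By Step 2 the new sequence lies in $\ell^2$, so (2.4) applies to it.

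On the right of (2.4), the indices $k<l$ contribute at most $K\sum_{j=0}^\tau\|x_{l-j}\|^2$. For $l\le k<n$, the vectors $d_k,m_k,w_k$ are unchanged. Each $k\ge n$ has $w_k=-\vartheta x_k$ and contributes $-\frac\vartheta2\|x_k\|^2$. This proves the lemma. $\square$

## 3 Main results

We now state the delayed algorithm, prove two convergence theorems and show that both are sharp.

Let $C\subset H_1$ and $D\subset H_2$ be nonempty, closed and convex. Let $F$ and $G$ be bifunctions on $C$ and $D$ satisfying (H1)–(H4), and let $T:C\to C$ and $S:D\to D$ be nonexpansive. Let $B$ be strongly positive on $H_1$ with coefficient $\gamma$, and let $f:H_1\to H_1$ be a $\rho$-contraction. The iterates may leave $C$, so a contraction given only on $C$ should be replaced by $fP_C$.

For $a,b\in\{0,1\}$, we say the data have *type $(a,b)$* if $a=1$ implies $T=I$ and $b=1$ implies $S=I$. Thus all data have type $(0,0)$. Put
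$$\Delta_{0,b}=\frac{(1+b)\beta}{\beta+(1-\beta)^2\tau^2},\qquad \Delta_{1,b}=\frac{(1+b)(1+\beta)}{(1+(1-\beta)\tau)^2}.$$

**Algorithm 3.1** Fix an integer $\tau\ge0$ and points $x_{-\tau},\dots,x_0\in H_1$. For $n\ge0$, set
$$u_n=TU^F_{\lambda_n}\big(x_n+\delta A^*(SU^G_{\gamma_n}-I)Ax_{n-\tau_n}\big),$$
$$x_{n+1}=\alpha_n\sigma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nB\big)u_n.\tag{3.1}$$
Here $\tau_n\in\{0,\dots,\tau\}$, $\alpha_n\in(0,1)$, $\beta_n\in[0,1)$ and $\delta,\sigma,\lambda_n,\gamma_n>0$.

**Theorem 3.2** *Let the data have type $(a,b)$, let $\Gamma\ne\emptyset$, and assume:*

- (C1) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- (C2) *$0<\beta:=\liminf\beta_n\le\limsup\beta_n<1$;*
- (C3) *$\liminf\lambda_n>0$ and $\liminf\gamma_n>0$;*
- (C4) *$\sigma\rho<\gamma$.*

*If $\delta\|A\|^2<\Delta_{a,b}$, then $\{x_n\}$ converges strongly to the unique $p\in\Gamma$ satisfying*
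$$\langle(\sigma f-B)p,z-p\rangle\le0,\qquad\forall z\in\Gamma.\tag{3.2}$$

For $\tau=0$ and $a=b=0$, this contains [5, Theorem 3.2].

*Proof* The set $\Gamma$ is closed and convex, and $B-\sigma f$ is Lipschitz and strongly monotone. So $p$ exists and is unique. Write $\eta=\delta\|A\|^2$, $t_n=1-\beta_n$, $\hat x_n=x_{n-\tau_n}$ and
$$z_n=U^G_{\gamma_n}A\hat x_n,\qquad m_n=\delta A^*(A\hat x_n-Sz_n),\qquad y_n=x_n-m_n,\qquad d_n=u_n-x_n,$$
$$w_n=\alpha_n(\sigma f(x_n)-Bu_n),\qquad V_n=\sum_{j=0}^\tau\|x_{n-j}-p\|^2.$$
Then $x_{n+1}=x_n+t_nd_n+w_n$. Lemma 2.2 and the nonexpansiveness of $T$ and $S$ give
$$\|U^F_{\lambda_n}y_n-y_n\|^2\le\|y_n-p\|^2-\|u_n-p\|^2,\tag{3.3}$$
$$\delta\big(\|A\hat x_n-Sz_n\|^2+\|A\hat x_n-z_n\|^2\big)\le2\langle m_n,\hat x_n-p\rangle.\tag{3.4}$$

**Step 1.** We show that, for all large $l$ and all $n\ge l$,
$$\varepsilon\|x_n-p\|^2+\varepsilon\sum_{k=l}^{n-1}\big(\|d_k\|^2+\|m_k\|^2\big)\le KV_l+\sum_{k=l}^{n-1}\big(\langle x_k-p,w_k\rangle+K\|w_k\|^2\big).\tag{3.5}$$
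Put $P=(1+b)/\eta-1+a$. Expanding the squares gives the identity
$$\|x_n+t_nd_n-p\|^2-\|x_n-p\|^2=-t_n(I_n+J_n+Q_n),\tag{3.6}$$
where
$$\begin{aligned}
I_n&=2\langle m_n,\hat x_n-p\rangle-(1+b)\|m_n\|^2/\eta,\\
J_n&=\|y_n-p\|^2-\|u_n-p\|^2-a\|u_n-y_n\|^2,\\
Q_n&=(\beta_n+a)\|d_n\|^2+P\|m_n\|^2+2\langle m_n,ad_n+x_n-\hat x_n\rangle.
\end{aligned}$$
We have $I_n\ge0$ by (3.4) and $J_n\ge0$ by (3.3).

The condition $\eta<\Delta_{a,b}$ is equivalent to
$$P(\beta+a)>(a+(1-\beta)\tau)^2.\tag{3.7}$$
Choose $\bar t\in(1-\beta,1)$ with $P(1-\bar t+a)>(a+\bar t\tau)^2$, and take $l$ so large that $t_k\le\bar t$ for $k\ge l$. With sums over $l\le k<n$, put
$$X_1^2=\sum t_k\|d_k\|^2,\qquad X_2^2=\sum t_k\|m_k\|^2,\qquad X_3^2=V_l+\sum\|w_k\|^2.$$
Since $\|x_k-\hat x_k\|\le\sum_{j=1}^\tau\|x_{k-j+1}-x_{k-j}\|$, Minkowski's inequality gives
$$\Big(\sum t_k\|x_k-\hat x_k\|^2\Big)^{1/2}\le\bar t\tau X_1+KX_3.$$
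Summing (3.6) and including the terms with $w_k$, we obtain
$$\begin{aligned}
&\|x_n-p\|^2+(1-\bar t+a)X_1^2-2(a+\bar t\tau)X_1X_2+PX_2^2\\
&\qquad\le2\sum\langle x_k-p,w_k\rangle+KX_3(X_1+X_2+X_3).
\end{aligned}$$
The quadratic form in $X_1,X_2$ is positive definite, and $\inf t_k>0$. Young's inequality now gives (3.5).

**Step 2.** We deduce convergence from (3.5), without using (C2) or the bound on $\delta$. Put
$$E_k=\|d_k\|^2+\|m_k\|^2+\sum_{j=1}^\tau\|x_{k-j}-x_k\|^2.$$
Add to (3.5) a small multiple of the inequality
$$\sum_{k=l}^{n}\sum_{j=1}^\tau\|x_{k-j}-x_k\|^2\le KV_l+K\sum_{k=l}^{n-1}\big(\|d_k\|^2+\|w_k\|^2\big).$$
With new constants, this gives
$$\varepsilon V_n\le KV_l+\sum_{k=l}^{n-1}\big(\langle x_k-p,w_k\rangle+K\|w_k\|^2-\varepsilon E_k\big).\tag{3.8}$$
Let $q=\sigma f(p)-Bp$. Then
$$\begin{aligned}
\langle x_k-p,w_k\rangle&\le\alpha_k\big(\langle q,x_k-p\rangle-(\gamma-\sigma\rho)\|x_k-p\|^2+\|B\|\|x_k-p\|\|d_k\|\big),\\
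\|w_k\|^2&\le K\alpha_k^2\big(1+\|x_k-p\|^2+E_k\big),\\
V_k&\le(2\tau+1)\|x_k-p\|^2+2E_k.
\end{aligned}$$
Insert these bounds in (3.8) and use $\alpha_k\to0$. For some $c>0$ and all large $l$, we get
$$V_n\le KV_l+\sum_{k=l}^{n-1}\alpha_k(b_k-cV_k),\qquad b_k=\frac{\langle q,x_k-p\rangle}\varepsilon+K\alpha_k-\frac{E_k}{2\alpha_k}.$$
By Lemma 2.4, $\{x_n\}$ is bounded, and it remains to show that $\limsup b_k\le0$.

Suppose not. Then along a subsequence, $b_k$ has a positive lower bound and $x_k\rightharpoonup z$ for some $z$. On this subsequence $E_k=O(\alpha_k)\to0$. Hence $\hat x_k\rightharpoonup z$, $y_k\rightharpoonup z$, $m_k\to0$ and $u_k-y_k\to0$. The right sides of (3.3) and (3.4) therefore tend to zero, and so do
$$y_k-U^F_{\lambda_k}y_k,\qquad (I-T)U^F_{\lambda_k}y_k,\qquad A\hat x_k-z_k,\qquad (I-S)z_k.$$
By (C3) and Lemma 2.2, also $y_k-U^F_ry_k\to0$ and $A\hat x_k-U^G_rA\hat x_k\to0$ for a small fixed $r>0$. Lemma 2.3 gives $z\in\Gamma$. By (3.2), the upper limit of $b_k$ on the subsequence is at most $\langle q,z-p\rangle/\varepsilon\le0$, a contradiction. $\square$

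**Theorem 3.3** *Let $T=I$, $S=I$, $F(x,y)=h(y)-h(x)$ and $G(x,y)=g(y)-g(x)$, where $h:C\to\mathbb R$ and $g:D\to\mathbb R$ are convex and lower semicontinuous. Let $\tau_n\equiv\tau\ge1$ and $\beta_n\equiv\beta\in[0,1)$, and let $\{\lambda_n\}$ and $\{\gamma_n\}$ be constant. Assume $\Gamma\ne\emptyset$, (C1) and (C4). If*
$$(1-\beta)\delta\|A\|^2<2\sin\frac\pi{4\tau+2},$$
*then $\{x_n\}$ converges strongly to the solution $p$ of (3.2).*

*Proof* The resolvents are now proximal mappings. Hence $I-U^F_{\lambda_0}$ and $I-U^G_{\gamma_0}$ are the nonexpansive gradients of Moreau envelopes [19]. Since $p\in\Gamma$, the mappings
$$\Phi(y)=(I-U^F_{\lambda_0})(y+p),\qquad \Psi(x)=\|A\|^{-2}A^*(I-U^G_{\gamma_0})A(x+p)$$
belong to $\mathcal G$. Apply Lemma 2.10 to $\{x_n-p\}$ with $\eta=\delta\|A\|^2$. Its vectors $m_n,d_n,w_n$ are those of the preceding proof, so (3.5) holds. Step 2 of that proof gives $x_n\to p$. $\square$

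**Theorem 3.4** *Let $\tau\ge1$ and $\sigma>0$, and let $\alpha_n\to0$ and $\beta_n\to\beta<1$ be given. Take $A=I$, $\tau_n\equiv\tau$ and $\lambda_n=\gamma_n=1$. In each case below there are data satisfying (C4), with $\Gamma=\{0\}$, for which Algorithm 3.1 has an unbounded orbit.*

(i) *$\beta>0$ and $\delta>\Delta_{a,b}$. The data are linear, of type $(a,b)$, on $C=D=H_1=H_2=\mathbb R^2$. Moreover, $F=0$ if $a=0$, and $G=0$ if $b=0$.*

(ii) *$(1-\beta)\delta>e_\tau$. The data are $C=H_1=H_2=\mathbb R$, $D=\{0\}$, $F=G=0$, $T=I$ and $S=I$.*

*Proof* Put $t=1-\beta$. Take $f=0$ and $B=\gamma I$, where $\gamma>0$ satisfies $\gamma\alpha_n\ne1-\beta_n$ for all $n$. Condition (C4) holds with a small $\rho$.

Identify $\mathbb R^2$ with $\mathbb C$. In both cases $TU^F_1$ and $SU^G_1$ will be multiplications by scalars $R\ne0$ and $N\ne1$. Then $\Gamma=\{0\}$ and
$$x_{n+1}=\beta_nx_n+(1-\beta_n-\gamma\alpha_n)R\big(x_n-\delta(1-N)x_{n-\tau}\big).$$
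The companion matrices of this recursion are invertible and converge. By Lemma 2.5, it suffices to find a root with $|\zeta|>1$ of
$$\zeta-\beta=tR\big(1-\delta(1-N)\zeta^{-\tau}\big).\tag{3.9}$$

(i) For small $\theta>0$, put
$$\zeta=e^{i\theta},\qquad c=\frac{\beta+a}{a+t\tau},\qquad \chi=\frac{(1+b)c\,\theta}{t\delta},\qquad N=1-\frac{1-e^{i\chi}}{1+b}.$$
Apply the algebraic identity (3.6) with $p=0$, $\beta_n=\beta$ and
$$x_n=1,\quad\hat x_n=\zeta^{-\tau},\quad d_n=\frac{\zeta-1}t,\quad m_n=\delta(1-N)\zeta^{-\tau},\quad u_n=1+d_n,\quad y_n=1-m_n.$$
Its left side vanishes, and $I_n=0$ by the choice of $N$. Thus $J_n=-Q_n$.

Up to errors $O(\theta^2)$, we have $d_n=i\theta/t$, $m_n=-ic\theta/t$ and $x_n-\hat x_n=i\tau\theta$. Hence
$$Q_n=\frac{\theta^2}{t^2}(\beta+a)\left(\frac{P(\beta+a)}{(a+t\tau)^2}-1\right)+O(\theta^3).$$
Since $\delta>\Delta_{a,b}$, inequality (3.7) is strictly reversed. So $J_n>0$ for small $\theta$. The number $R=u_n/y_n$ therefore satisfies (3.9) and
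$$R\ne0,\qquad |R|^2+a|1-R|^2<1.\tag{3.10}$$
Now keep $N$ fixed, move $\zeta$ slightly outside the unit circle, and define $R$ by (3.9). By continuity, (3.10) persists.

It remains to realize $R$ and $N$.

- If $a=0$, take $Tx=Rx$ and $F=0$.
- If $a=1$, then (3.10) gives $\operatorname{Re}(1/R)>1$. Take $T=I$ and the monotone bifunction $F(x,y)=\langle(1/R-1)x,y-x\rangle$, for which $U^F_1x=Rx$.
- If $b=0$, then $|N|=1$. Take $Sx=Nx$ and $G=0$.
- If $b=1$, then $\operatorname{Re}(1/N)=1$. Take $S=I$ and $G(x,y)=\langle(1/N-1)x,y-x\rangle$.

(ii) Here $R=1$ and $N=0$, so (3.9) is the Levin–May equation $\zeta^\tau(1-\zeta)=e$ with $e=t\delta$. For $e=e_\tau$ it has the root $\exp(i\pi/(2\tau+1))$. Any root on the unit circle is simple and satisfies
$$\frac{d\log\zeta}{d\log e}=\Big(\tau+\frac\zeta{\zeta-1}\Big)^{-1}.$$
This has positive real part, because $\operatorname{Re}\frac\zeta{\zeta-1}=\frac12$. So roots cross the circle only outwards as $e$ increases, and one lies outside it for every $e>e_\tau$. $\square$

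In the next three corollaries we assume that (C1) and (C4) hold, $\beta_n\equiv\beta\in(0,1)$ and $\tau\ge1$. They follow directly from Theorems 3.2–3.4.

**Algorithm 3.5** For nonexpansive $T:H_1\to H_1$ and $S:H_2\to H_2$, use (3.1) with
$$u_n=T\big(x_n+\delta A^*(S-I)Ax_{n-\tau_n}\big).$$

**Corollary 3.6** *Let $\Gamma=\{x\in\operatorname{Fix}(T):Ax\in\operatorname{Fix}(S)\}\ne\emptyset$. Algorithm 3.5 converges strongly to the solution of (3.2) if*
$$\delta\|A\|^2<\frac\beta{\beta+(1-\beta)^2\tau^2}.$$
*This bound cannot be increased.*

**Algorithm 3.7** Use (3.1) with
$$u_n=U^F_{\lambda_n}\big(x_n+\delta A^*(U^G_{\gamma_n}-I)Ax_{n-\tau_n}\big).$$

**Corollary 3.8** *Let $\Gamma=\{x\in\operatorname{EP}(F):Ax\in\operatorname{EP}(G)\}\ne\emptyset$ and assume (C3). Algorithm 3.7 converges strongly to the solution of (3.2) if*
$$\delta\|A\|^2<\frac{2(1+\beta)}{(1+(1-\beta)\tau)^2}.$$
*This bound cannot be increased.*

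**Algorithm 3.9** Use (3.1) with constant delay and
$$u_n=P_C\big(x_n+\delta A^*(P_Q-I)Ax_{n-\tau}\big).$$

**Corollary 3.10** *Let $\Gamma=\{x\in C:Ax\in Q\}\ne\emptyset$. Algorithm 3.9 converges strongly to the solution of (3.2) if*
$$\delta\|A\|^2<\frac2{1-\beta}\sin\frac\pi{4\tau+2}.$$
*This bound cannot be increased.*

Lemma 2.10 also applies without the viscosity term, and to two functions that have no common minimizer.

**Algorithm 3.11** Let $g:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $h:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. From $x_{-\tau},\dots,x_0\in H$, set
$$x_{n+1}=\beta x_n+(1-\beta)\operatorname{prox}_{\delta h}\big(x_n-\delta\nabla g(x_{n-\tau})\big).$$

**Corollary 3.12** *Fix $\tau\ge1$, $\beta\in[0,1)$ and $\delta,L>0$. Algorithm 3.11 converges weakly to a minimizer of $g+h$, for all initial points and all such problems that have a minimizer, if and only if*
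$$(1-\beta)\delta L<2\sin\frac\pi{4\tau+2}.$$

*Proof* Assume the inequality, and let $p$ be a minimizer. The mappings
$$\Psi(x)=\frac{\nabla g(x+p)-\nabla g(p)}L,\qquad\Phi(y)=y+p-\operatorname{prox}_{\delta h}\big(y+p-\delta\nabla g(p)\big)$$
belong to $\mathcal G$. Lemma 2.10 applies to $\{x_n-p\}$ with $\eta=\delta L$ and $w_n=0$. Thus $\{x_n\}$ is bounded, and $d_n$, $m_n$, $v_n$ and $x_n-x_{n-\tau}$ are square summable.

Put $u_n=x_n+d_n$. Since $\langle m_n,x_{n-\tau}-p\rangle\ge0$ and $\langle v_n,u_n-p\rangle\ge0$, we have
$$\langle x_n-p,d_n\rangle\le\|m_n\|\|x_n-x_{n-\tau}\|+\|v_n\|\|d_n\|.$$
The right side is summable, so $\|x_n-p\|$ converges. Moreover,
$$\nabla g(u_n)-\nabla g(x_{n-\tau})-d_n/\delta\in\partial(g+h)(u_n),$$
and these subgradients tend to zero. Hence every weak cluster point of $\{x_n\}$ is a minimizer. Opial's lemma [19] gives weak convergence.

Conversely, let $(1-\beta)\delta L\ge e_\tau$, and take $h=0$ and $g(x)=Lx^2/2$ on $\mathbb R$. By the proof of Theorem 3.4(ii), the recursion has a characteristic root with $|\zeta|\ge1$. One of the solutions $\operatorname{Re}\zeta^n$ and $\operatorname{Im}\zeta^n$ does not tend to $0$. $\square$

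**Remark 3.13** The constant $e_\tau$ does not extend to variable delays. Let the delays in $x_{n+1}=x_n-ex_{n-\tau_n}$ repeat the pattern $0,1,2,2$. Then $x_{4k+4}=(1-4e+e^2)x_{4k}$. For $e=0.6<e_2=0.618\ldots$, the factor is $-1.04$. We have not determined the exact threshold for the split feasibility problem with variable delays.
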